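# Integration of the directional derivatives of set-valued maps in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the integration problem for the directional derivatives of set-valued maps considered by Durea and Strugariu. The maps are locally Lipschitz on a domain of $\mathbb R^n$ and have lower bounded values in $\mathbb R^m$, $m\ge2$, ordered by a closed convex pointed solid cone. At almost every point, the four Dini-type derivatives of the epigraphical map are given by one convex process. We prove that a locally bounded field of such processes is almost everywhere a derivative if and only if each of its scalarizations by a strictly positive functional is a supremum of countably many gradients. The primitive can always be chosen with convex values, and compact values always suffice exactly when the cone is polyhedral. For continuous fields with pointed graphs, the criterion becomes a condition on cycles, which also identifies the points where the prescribed derivative can be attained.

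**Keywords** Set optimization · Generalized directional derivatives · Convex processes · Integration · Aubry set

**Mathematics Subject Classification** 54C60 · 49J53 · 26E25

## 1 Introduction

In set optimization one compares entire values of a set-valued map. Derivatives adapted to this comparison were proposed by Burlică, Durea and Strugariu [3] and by Durea and Strugariu [7]. They record the velocities with which a whole value can be translated while remaining, to first order, inside the neighboring values or around them. These objects yield optimality conditions [3, 7], and a calculus for the associated Fréchet subdifferential was developed in [6].

We ask the converse question: *which fields of derivatives actually occur?* The question is particular to these constructions. A graphical derivative is indexed by the points of the graph, so prescribing it presupposes the map. The derivatives of [7] are indexed by the domain alone, and can be prescribed just as one prescribes a vector field and looks for a potential.

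For real-valued functions, the classical answers are the Poincaré lemma and Rockafellar's theorem on cyclic monotonicity [12]; Clarke subdifferentials are treated in [2]. Convex processes occur as derivatives of set-valued maps, in other senses, in [4, 10]. To our knowledge, the integration problem for the derivatives of [3, 7] has not been considered. We solve it, in the almost everywhere sense, for locally Lipschitz maps with lower bounded values in $\mathbb R^m$, $m\ge2$, and solid ordering cones.

The paper is organized as follows. In Sect. 2 we adapt the metric differentiation argument of [1, 11] to show that the four derivatives of [7] reduce almost everywhere to one convex process. Section 3 contains the main construction, which builds a single convex-valued map reproducing the first-order behavior of countably many unrelated scalar functions. It uses small rapid oscillations, in the spirit of convex integration [9], placed on distinct facets of the values. In Sect. 4 we characterize the derivative fields (Theorem 4.1). All obstructions turn out to be scalar, and nonconvex values produce no additional fields. Section 5 treats continuous fields. When the graphs are pointed, we obtain a criterion in terms of cycles and of an analogue of the Aubry set of weak KAM theory [8] (Theorem 5.3). Under a nondegeneracy assumption there is no local obstruction at all, in contrast with the Poincaré lemma. Section 6 gives two consequences for $\ell$-minimality, and the last section lists some remaining questions.

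## 2 Preliminary notions and results

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, with $n\ge1$ and $m\ge2$, be Euclidean spaces identified with their duals. Let $\Omega\subset X$ be nonempty, open and connected. Open and closed balls are denoted by $B(x,r)$ and $D(x,r)$, the excess is $e(A,B)=\sup_{a\in A}d(a,B)$, and $r^+=\max\{r,0\}$. We write $[y^*\ge a]$ for $\{y\mid\langle y^*,y\rangle\ge a\}$, and similarly for $\le$ and $=$.

The cone $K\subset Y$ is closed, convex, pointed and solid, with dual cone $K^+$. Fix $k_0$ with $D(k_0,2)\subset K$, so that $\langle y^*,k_0\rangle\ge2\|y^*\|$ on $K^+$. Let $\Sigma$ be the set of unit vectors in $\operatorname{int}K^+$, and let $Q$ be a countable dense subset of $\Sigma$. For $y^*\in\operatorname{int}K^+$ there is $\nu(y^*)>0$ such that $\langle y^*,k\rangle\ge\nu(y^*)\|k\|$ on $K$.

A set $A$ is *lower bounded* if $A\subset K-rk_0$ for some $r$; this agrees with [7, Definition 2.8]. If $A$ is also nonempty, then
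$$s(A,y^*)=\inf_{y\in A}\langle y^*,y\rangle$$
is finite on $K^+$, and the sets $A\cap[y^*\le a]$ are bounded for $y^*\in\operatorname{int}K^+$. For nonempty lower bounded sets $A,B$ one has
$$s(B,y^*)-s(A,y^*)\le\|y^*\|\,e(A,B),\qquad y^*\in K^+. \tag{2.1}$$
In particular,
$$A+w\subset A\ \Longrightarrow\ w\in K. \tag{2.2}$$
If $B$ is closed and $B+K=B$, then $e(A,B)<\infty$ and
$$A+rk_0\subset B\quad\text{for all }r\ge e(A,B). \tag{2.3}$$

Let $\mathcal C$ be the family of nonempty closed convex lower bounded sets $A$ with $A+K=A$. Then
$$A=\bigcap_{y^*\in Q}[y^*\ge s(A,y^*)],\qquad A\in\mathcal C. \tag{2.4}$$
Indeed, a strictly separating functional can be moved into $\operatorname{int}K^+$ by superadditivity of $s(A,\cdot)$, and this concave function is continuous there.

Let $\mathcal F$ be the class of locally Lipschitz maps $F:\Omega\rightrightarrows Y$ with nonempty lower bounded values. Put $\operatorname{Epi}F=F+K$ and $E=\operatorname{cl}\operatorname{Epi}F$, the closure being taken valuewise. Consider the quotients
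$$\frac{e(E(x)+tv,\,E(x+tu))}{t},\qquad \frac{e(E(x+tu),\,E(x)+tv)}{t}. \tag{2.5}$$
For $F\in\mathcal F$ the definitions of [7] take the following form. One has $v\in D^+\operatorname{Epi}F(x)(u)$ if the first quotient tends to $0$ as $t\downarrow0$, and $v\in D^-\operatorname{Epi}F(x)(u)$ if its lower limit is $0$. The second quotient defines in the same way $D_-$ (limit) and $D_+$ (lower limit). Here the sequential inclusions of [7, Sect. 5] are understood for large indices, as in the proofs given there.

**Definition 2.1** A *$K$-process* is a map $P:X\rightrightarrows Y$ with nonempty values whose graph is a closed convex cone and which satisfies $P(0)=K$. For $F\in\mathcal F$ and a $K$-process $P$, we write $\mathcal DF(x)=P$ if, for all $u$,
$$D^+\operatorname{Epi}F(x)(u)=D^-\operatorname{Epi}F(x)(u)=P(u),$$
$$D_-\operatorname{Epi}F(x)(u)=D_+\operatorname{Epi}F(x)(u)=-P(-u).$$

The values of a $K$-process belong to $\mathcal C$, since $P(u)+P(-u)\subset K$. For a real-valued Lipschitz function, the analogous definition is ordinary differentiability.

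The next lemma is a nonsymmetric form of Kirchheim's theorem [11]. Its proof follows [1].

**Lemma 2.2** *Let $(f_j)$ be locally equi-Lipschitz functions on an open set $O\subset\mathbb R^N$, and let $\rho(z,z')=\sup_j(f_j(z')-f_j(z))$. For almost every $z$ and all $h$,*
$$\lim_{t\downarrow0}\frac{\rho(z,z+th)}t=\lim_{t\downarrow0}\frac{\rho(z-th,z)}t=\sup_j\langle\nabla f_j(z),h\rangle .$$
*Every $\rho:O\times O\to\mathbb R$ which vanishes on the diagonal, satisfies the triangle inequality and is locally bounded above by a multiple of $\|z-z'\|$ has this form.*

*Proof* Denote the right-hand side by $q(z,h)$. Where all the $f_j$ are differentiable, both lower limits are at least $q(z,h)$. For fixed $h$, on almost every line parallel to $h$,
$$\rho(z,z+th)\le\int_0^tq(z+rh,h)\,dr$$
whenever the segment lies in $O$. By the theorems of Lebesgue and Fubini, both upper limits are at most $q(z,h)$ almost everywhere. Apply this to a countable dense set of directions, and extend to all $h$ by Lipschitz continuity.

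For the last assertion, take $f_j=\rho(z_j,\cdot)$ with $(z_j)$ dense in $O$. Then $f_j(z')-f_j(z)\le\rho(z,z')$, with equality in the limit $z_j\to z$. □

A *field* assigns a $K$-process $P(x)$ to almost every $x\in\Omega$. It is *locally bounded* if, locally in $x$, there is $L$ such that $L\|u\|k_0\in P(x)(u)$ for all $u$. Its *scalarizations*
$$p_{y^*}(x,u)=s(P(x)(u),y^*),\qquad y^*\in K^+,$$
are finite and sublinear in $u$. We call $F\in\mathcal F$ a *primitive* of $P$ if $\mathcal DF(x)=P(x)$ almost everywhere.

**Proposition 2.3** *Every $F\in\mathcal F$ is a primitive of a locally bounded field.*

*Proof* Apply Lemma 2.2 on $\Omega\times Y$ to
$$\rho((x,y),(x',y'))=e(E(x)-y,\,E(x')-y').$$
This function is invariant under common translations of $y$ and $y'$. Hence, for almost every $x$, there is a finite sublinear function $q\ge0$ such that the quotients (2.5) tend to $q(u,v)$ and $q(-u,-v)$, respectively. Define $P(x)$ by $\operatorname{gph}P(x)=\{q\le0\}$. By (2.3), $L\|u\|k_0\in P(x)(u)$ for a local Lipschitz constant $L$ of $F$. Clearly $K\subset P(x)(0)$, and (2.1) gives the opposite inclusion. □

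We also note a consequence of (2.1). If $y^*\in K^+$ and $g=s(F(\cdot),y^*)$ is differentiable at $x$, then
$$\langle\nabla g(x),u\rangle\le\langle y^*,v\rangle\quad\text{for all }v\in D^+\operatorname{Epi}F(x)(u). \tag{2.6}$$

**Example 2.4** Let $K=\mathbb R^2_+$ and $F(x)=\{(0,3),(3,0),(2+x,2)\}$ for $|x|<1/2$. Each of the three points is at a positive distance from the orthants issuing from the other two. It follows that $\mathcal DF(x)(u)=(u^+,0)+K$. On the other hand, $\operatorname{conv}\operatorname{Epi}F$ is constant. Thus convexifying the values may change the derivative everywhere.

## 3 A construction of convex-valued maps

A *system* is a sequence of pairs $(y_j^*,g_j)$ such that $\{y_j^*\}$ is a dense subset of $\Sigma$ and the functions $g_j:\Omega\to\mathbb R$ are locally equi-Lipschitz. Repetitions among the $y_j^*$ are allowed. Fix a system and put
$$\rho(x,x',v)=\sup_j\big(g_j(x')-g_j(x)-\langle y_j^*,v\rangle\big).$$
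This quantity is finite because $\Omega$ is connected.

A map $E:\Omega\to\mathcal C$ is *subordinate* if $E(x)+v\subset E(x')$ whenever $\rho(x,x',v)\le0$. Adding $\rho(x,x',v)^+k_0$ to an arbitrary $v$, we see that such a map satisfies
$$e(E(x)+v,E(x'))\le\|k_0\|\,\rho(x,x',v)^+. \tag{3.1}$$
In particular $E\in\mathcal F$. We call $E$ *boundedly generated* if
$$E(x)=\big(E(x)\cap D(0,R(x))\big)+K \tag{3.2}$$
for a locally bounded function $R$.

A pair $(y^*,g)$ with $y^*\in K^+\setminus\{0\}$ is *admissible* if $g(x')-g(x)\le\langle y^*,v\rangle$ whenever $\rho(x,x',v)\le0$. The pairs of the system are admissible. On a set where all the $g_j$ are $L$-Lipschitz, an admissible $g$ is $L\|k_0\|\|y^*\|$-Lipschitz.

**Lemma 3.1**

(i) *Admissibility is preserved by convex combinations of pairs and by adding constants to $g$. If $(y^*,g)$ and $(y^*,h)$ are admissible and $\psi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then $(y^*,h+\psi(g-h))$ is admissible.*

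(ii) *If $E$ is subordinate, then $(y^*,s(E(\cdot),y^*))$ is admissible for every $y^*\in K^+\setminus\{0\}$. Moreover, $E\cap[y^*\ge g]$ is subordinate for every admissible pair $(y^*,g)$.*

(iii) *There is a subordinate map. If $K$ is polyhedral, there is a boundedly generated one.*

(iv) *A boundedly generated subordinate map equals $\operatorname{Epi}F$ for some $F\in\mathcal F$ with compact convex values.*

*Proof* The increment of $h+\psi(g-h)$ between two points is a convex combination of the increments of $h$ and $g$. The rest of (i) and (ii) follows directly from the definitions.

(iii) We may normalize $g_j(x_0)=0$ at a fixed point $x_0$. Then $r(x)=\sup_j|g_j(x)|$ is finite. The set $\bigcap_j[y_j^*\ge g_j(x)]$ contains $r(x)k_0$ and, by density of $\{y_j^*\}$, lies in $K-r(x)k_0$. It defines a subordinate map.

Suppose that $K^+$ is generated by finitely many unit vectors $c_l^*$. By the Arzelà–Ascoli theorem, limits of pairs of the system give admissible pairs $(c_l^*,\bar g_l)$. The polyhedra $\bigcap_l[c_l^*\ge\bar g_l(x)]$ have recession cone $K$ and locally bounded vertices, so they define a boundedly generated subordinate map.

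(iv) Fix $a^*\in\Sigma$ and a smooth function $\beta\ge R+1$, and put $F(x)=E(x)\cap[a^*\le\beta(x)]$. This map is locally bounded, has compact convex values, and satisfies $F+K=E$.

For $x,x'$ near a given point and $y\in F(x)$, there is $y'\in E(x')$ with $\|y-y'\|\le L\|x-x'\|$. Hence $\langle a^*,y'\rangle\le\beta(x')+\lambda$, where $\lambda=L'\|x-x'\|\le1$ and $L,L'$ are local constants. If $b\in E(x')\cap D(0,R(x'))$, then $(1-\lambda)y'+\lambda b\in F(x')$. Thus $F$ is locally Lipschitz. □

For an admissible pair $(y^*,g)$ with $y^*\in\operatorname{int}K^+$, the passage from $E$ to $E\cap[y^*\ge g]$ is called a *cut*. Its *normal* is $y^*$ and its *depth* at $x$ is $(g(x)-s(E(x),y^*))^+$.

We call $b^*\in\operatorname{int}K^+$ a *facet normal of $E$ over $M\subset\Omega$* if there is $r>0$ such that, for every $x\in M$, the face $E(x)\cap[b^*=s(E(x),b^*)]$ contains an $(m-1)$-dimensional disc of radius $r$.

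**Lemma 3.2** *Let $E$ be subordinate.*

(i) *Let $E'$ result from a cut with normal $y^*$ and depth $\delta$ at $x$. Then $E(x)+\delta\langle y^*,k_0\rangle^{-1}k_0\subset E'(x)$. If $E(x)$ satisfies (3.2), then $E'(x)$ does so with radius $R(x)+\delta/\nu(y^*)$.*

(ii) *Let $b^*$ be a facet normal of $E$ over $M$, and let none of $c_1^*,\dots,c_N^*\in\operatorname{int}K^+$ be parallel to $b^*$. There is $\delta>0$ with the following property. After simultaneous cuts with these normals and depths at most $\delta$ on $M$, the vector $b^*$ is still a facet normal over $M$, and $s(E(x),b^*)$ is unchanged for $x\in M$.*

*Proof* (i) The inclusion is immediate. Write $y\in E'(x)$ as $a+k$, with $a\in E(x)\cap D(0,R(x))$ and $k\in K$. Let $t\in[0,1]$ be the least number with $a+tk\in E'(x)$. Then $\langle y^*,tk\rangle\le\delta$, which gives the bound on the radius.

(ii) Choose unit vectors $w_i\perp b^*$ with $\beta_i=\langle c_i^*,w_i\rangle>0$. Let $\Delta$ be a disc in the face, with center $o$ and radius $r$. Let $\Delta'\subset\Delta$ be the disc with center $o+rw_1/2$ and radius $r/2$. Since $\Delta'-rw_1\subset\Delta\subset E(x)$, we have
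$$\Delta'\subset[c_1^*\ge s(E(x),c_1^*)+r\beta_1].$$
Repeat this inside $\Delta'$ with $c_2^*$, and so on. For $\delta=2^{-N}r\min_i\beta_i$, a disc of radius $2^{-N}r$ survives all the cuts. □

The next theorem gives a subordinate map for which (3.1) has an infinitesimal converse, for every pair of the system and at every point.

**Theorem 3.3** *Let $E_0$ be subordinate, $M\subset\Omega$ compact, and $\alpha>0$. There is a subordinate map $E$ with $E_0+\alpha k_0\subset E\subset E_0$ on $M$ and with the following property. For all $j$, $x\in\Omega$ and $\varepsilon>0$, there is a neighborhood $V$ of $x$ such that*
$$e(E(x')+v,E(x''))\ge g_j(x'')-g_j(x')-\langle y_j^*,v\rangle-\varepsilon\big(\|x''-x'\|+\|v\|\big) \tag{3.3}$$
*for all $x',x''\in V$ and $v\in Y$. If $E_0$ is boundedly generated, then $E$ can be chosen boundedly generated.*

*Proof* Choose increasing compact sets $M_k\subset\Omega$, $k\ge1$, which contain $M$ and whose interiors cover $\Omega$. Choose a sequence $j(k)$ taking every index infinitely often.

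At stage $k$ we obtain $E_k$ from $E_{k-1}$ by finitely many cuts, and we *mark* finitely many facet normals of $E_k$ over $M_k$. No marked vector will be parallel to any $y_j^*$. We require the following.

(a) A vector marked at a stage $l<k$ remains a facet normal over $M_l$, with the same support values there.

(b) One has $E_{k-1}+2^{-k}\alpha k_0\subset E_k$ on $M_k$. In the boundedly generated case, the radius in (3.2) increases by at most $2^{-k}$ on $M_k$.

By Lemma 3.2, both requirements are met if the normals of the cuts are not parallel to previously marked vectors and, once these normals are fixed, the depths are small enough on $M_k$.

We now describe stage $k$. Put
$$a^*=y^*_{j(k)},\qquad g=g_{j(k)},\qquad h=s(E_{k-1}(\cdot),a^*),\qquad\lambda=2^{-k}.$$
Adding a constant to $g$, we may assume that $g-h\ge1$ on $M_k$.

*Step 1: a preliminary cut.* For $\theta\in(0,1)$ put
$$c=h+\theta(g-h),\qquad G=E_{k-1}\cap[a^*\ge c].$$
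The map $G$ is subordinate by Lemma 3.1. Fix $\theta$ so small that this cut respects (a) and uses at most half of each allowance in (b).

The caps $E_{k-1}(x)\cap[a^*\le c(x)]$, $x\in M_k$, have diameters bounded by some $d>0$. Let $z^*\in\Sigma$ satisfy $\|z^*-a^*\|<\theta/d$. We claim that, for $x\in M_k$, every minimizer $y$ of $z^*$ on $G(x)$ lies in $[a^*=c(x)]$.

Otherwise $y$ is a local, hence global, minimizer of $z^*$ on $E_{k-1}(x)$. Let $y_0$ minimize $a^*$ on $E_{k-1}(x)$, and let $y_1\in[y_0,y]$ satisfy $\langle a^*,y_1\rangle=c(x)$. Then $\langle z^*,y_1-y_0\rangle\le0$. But $y_0$ and $y_1$ lie in the cap, so
$$\langle z^*,y_1-y_0\rangle\ge\theta-\|z^*-a^*\|\,d>0.$$
This proves the claim. Thus $a^*$ and $z^*$ have a common minimizer on $G(x)$, and
$$s\big(G(x),(1-\lambda)a^*+\lambda z^*\big)=(1-\lambda)c(x)+\lambda s(G(x),z^*),\qquad x\in M_k. \tag{3.4}$$

*Step 2: oscillating half-spaces.* Fix an integer $N>1/\theta$. Choose $z_1^*,\dots,z_N^*$ as in Step 1 so that the vectors
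$$b_i^*=(1-\lambda)a^*+\lambda z_i^*$$
are pairwise nonparallel, and none is parallel to a marked vector or to any $y_j^*$. This is possible because $m\ge2$: there are uncountably many choices of $z^*$, and each forbidden line excludes at most two. Note that $\|b_i^*\|\le1$.

Let $\psi$ be the continuous function with $\psi(0)=0$ which has slope $1$ on $\mathbb Z+(0,\theta)$ and slope $0$ on $\mathbb Z+(\theta,1)$. For $\tau>0$ put
$$\psi_i(t)=\tau\big(\psi(t/\tau+i/N)-\theta i/N\big),\qquad i=1,\dots,N.$$
These functions are nondecreasing and $1$-Lipschitz, and $|\psi_i(t)-\theta t|\le\tau$. Since $1/N<\theta$,
$$\text{every real number has a neighborhood on which some }\psi_i\text{ has slope }1. \tag{3.5}$$

Put $\varphi(y^*)=\langle y^*,k_0\rangle-\|y^*\|$ and, for $\eta>0$,
$$h_i=(1-\lambda)\big(h+\psi_i(g-h)\big)+\lambda s(G(\cdot),z_i^*)+\eta\varphi(b_i^*).$$
By Lemma 3.1, the pairs $(b_i^*,h_i)$ are admissible and the map
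$$E_k=G\cap\bigcap_{i=1}^N[b_i^*\ge h_i]$$
is subordinate. By (3.4),
$$|h_i(x)-s(G(x),b_i^*)-\eta\varphi(b_i^*)|\le\tau,\qquad x\in M_k. \tag{3.6}$$

*Step 3: each half-space produces a facet.* Since the $b_i^*$ are pairwise nonparallel, there is $\mu\in(0,1]$ such that
$$\|b_l^*\|-\langle b_l^*,b_i^*\rangle/\|b_i^*\|\ge\mu\quad\text{for }l\ne i.$$
Set $r=\eta\mu/2$ and $\tau=\frac r2\min_i\|b_i^*\|$. By (3.6), the depths on $M_k$ tend to zero with $\eta$. Fix $\eta$ so small that (a) and (b) hold.

For $x\in M_k$, let $y_i$ minimize $b_i^*$ on $G(x)$ and put
$$o_i=y_i+\eta\big(k_0-b_i^*/\|b_i^*\|\big).$$
Then $D(o_i,r)\subset y_i+K\subset G(x)$. Moreover, (3.6) gives
$$|\langle b_i^*,o_i\rangle-h_i(x)|\le\tau,\qquad \langle b_l^*,o_i\rangle\ge h_l(x)+\eta\mu-\tau\ge h_l(x)+r\quad(l\ne i).$$
So the ball $D(o_i,r)$ lies in all the half-spaces with $l\ne i$, and its center is within $r/2$ of the hyperplane $[b_i^*=h_i(x)]$. This hyperplane therefore meets $E_k(x)$ in a set containing a disc of radius $r/2$. Hence $b_i^*$ is a facet normal of $E_k$ over $M_k$, and $s(E_k(x),b_i^*)=h_i(x)$ there. We mark $b_1^*,\dots,b_N^*$, which completes stage $k$.

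*Step 4: the limit.* Let $E=\bigcap_kE_k$. By (b),
$$E_k+2^{-k}\alpha k_0\subset E\subset E_k\quad\text{on }M_{k+1},\qquad k\ge0.$$
Thus $E$ has values in $\mathcal C$, is subordinate, and satisfies the required inclusions on $M$. Moreover, $E_k(x)\to E(x)$ in the Hausdorff distance. By (a), the objects of stage $k$ satisfy
$$s(E(x),b_i^*)=h_i(x),\qquad x\in M_k. \tag{3.7}$$

Suppose that $E_0$ is boundedly generated. The depth of each cut is continuous on $\Omega$, so Lemma 3.2(i) and (b) give one locally bounded radius $R$ which works for all the $E_k$. Given $y\in E(x)$, choose $a_k\in E_k(x)\cap D(0,R(x))$ with $y-a_k\in K$. Passing to a cluster point proves (3.2) for $E$.

Finally, fix $j$, $x$ and $\varepsilon$, and let $L$ be a common Lipschitz constant of the system near $x$. Take $k$ with $j(k)=j$ and $x\in\operatorname{int}M_k$. By (3.5), there is $i$ such that, on a neighborhood $V\subset M_k$ of $x$,
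$$h_i=(1-\lambda)g_j+\lambda s(G(\cdot),z_i^*)+\text{const}.$$
For $V$ small enough, $h_i-g_j$ is $2\lambda L\|k_0\|$-Lipschitz on $V$. Also $\|b_i^*-y_j^*\|\le2\lambda$. By (2.1) and (3.7),
$$e(E(x')+v,E(x''))\ge h_i(x'')-h_i(x')-\langle b_i^*,v\rangle,\qquad x',x''\in V.$$
Since $\lambda=2^{-k}$ and $k$ can be taken arbitrarily large, (3.3) follows. □

**Corollary 3.4** *Let $E$ be given by Theorem 3.3, let $x\in\Omega$, and let $P$ be a $K$-process. Assume that:*

(A) *if $v\in P(u)$, then $\rho(x,x+tu,tv)^+$ and $\rho(x-tu,x,tv)^+$ are $o(t)$ as $t\downarrow0$;*

(B) *if $v\notin P(u)$, then some $g_j$ is differentiable at $x$ and satisfies $\langle\nabla g_j(x),u\rangle>\langle y_j^*,v\rangle$.*

*Then $\mathcal DE(x)=P$.*

*Proof* Consider the first quotient of (2.5) at $(u,v)$ and the second at $(-u,-v)$. If $v\in P(u)$, both tend to zero by (3.1) and (A). Otherwise, both have positive lower limits by (3.3) and (B). □

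## 4 Existence of primitives

**Theorem 4.1** *For a locally bounded field $P$, the following are equivalent:*

(i) *$P$ has a primitive;*

(ii) *$P$ has a primitive with closed convex values;*

(iii) *for every $y^*\in\Sigma$ there is a sequence of locally Lipschitz functions $g_j:\Omega\to\mathbb R$ such that*
$$p_{y^*}(x,u)=\sup_j\langle\nabla g_j(x),u\rangle\quad\text{for almost every }x\text{ and all }u.$$

*If these conditions hold and $K$ is polyhedral, then $P$ has a primitive with compact convex values.*

*Proof* Clearly (ii) implies (i).

(i)⇒(iii). Let $F$ be a primitive, $E=\operatorname{cl}\operatorname{Epi}F$, and $y^*\in\Sigma$. Put
$$c^F_{y^*}(x,x')=\inf\{\langle y^*,v\rangle\mid E(x)+v\subset E(x')\}.$$
By (2.1) and (2.3), this function is finite, vanishes on the diagonal, and is locally bounded above by a multiple of $\|x-x'\|$. It also satisfies the triangle inequality. In view of Lemma 2.2, it suffices to prove that
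$$\lim_{t\downarrow0}t^{-1}c^F_{y^*}(x,x+tu)=p_{y^*}(x,u)\quad\text{whenever }\mathcal DF(x)=P(x). \tag{4.1}$$

If $v\in P(x)(u)$, then $E(x)+tv+o(t)k_0\subset E(x+tu)$ by (2.3). So the upper limit is at most $p_{y^*}(x,u)$.

For the lower limit, choose $v_t$ with
$$E(x)+tv_t\subset E(x+tu),\qquad\langle y^*,v_t\rangle\le t^{-1}c^F_{y^*}(x,x+tu)+t.$$
For small $t$ we have $E(x+tu)+Lt\|u\|k_0\subset E(x)$, so $v_t+L\|u\|k_0\in K$ by (2.2). Since $y^*\in\operatorname{int}K^+$, the vectors $v_t$ remain bounded. All their cluster points belong to $D^-\operatorname{Epi}F(x)(u)=P(x)(u)$, and (4.1) follows.

(iii)⇒(ii). Collect the pairs $(y^*,g)$ provided by (iii) for all $y^*\in Q$. Local boundedness of $P$ bounds their gradients locally, so they form a system $(y_j^*,g_j)$. By (2.4), for almost every $x$,
$$\operatorname{gph}P(x)=\{(u,v)\mid\langle\nabla g_j(x),u\rangle\le\langle y_j^*,v\rangle\text{ for all }j\}. \tag{4.2}$$
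This gives (B) almost everywhere. Lemma 2.2, applied to the functions $(x,y)\mapsto g_j(x)-\langle y_j^*,y\rangle$, gives (A) almost everywhere. Lemma 3.1(iii), Theorem 3.3 and Corollary 3.4 now provide a primitive with values in $\mathcal C$.

If $K$ is polyhedral, start from a boundedly generated map and apply Lemma 3.1(iv). □

**Remark 4.2** Condition (iii) requires no compatibility between the functions chosen for different $y^*$. It holds for every constant field, with linear $g_j$. For $n=1$ it holds for every locally bounded field with measurable scalarizations: take indefinite integrals of $p_{y^*}(\cdot,1)$ and $-p_{y^*}(\cdot,-1)$. The assumption $m\ge2$ is essential. For $m=1$, the constant field $P(u)=[\|u\|,+\infty)$ has no primitive, by Rademacher's theorem.

Primitives are in general far from unique.

**Proposition 4.3** *Let $P$ have a primitive. Let $G\in\mathcal F$ have values in $\mathcal C$ and satisfy $\operatorname{gph}P(x)\subset\operatorname{gph}\mathcal DG(x)$ almost everywhere. Then $G$ is a locally uniform limit, in the Hausdorff distance, of primitives of $P$ with values in $\mathcal C$.*

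*Proof* Add the pairs $(y^*,s(G(\cdot),y^*))$, $y^*\in Q$, to the system in the preceding proof. By (2.6), relation (4.2) remains true. By (2.4), $G$ is subordinate to the enlarged system. Apply Theorem 3.3 with $E_0=G$ and conclude as before. □

The polyhedrality assumption in Theorem 4.1 cannot be weakened.

**Proposition 4.4** *If $K$ is not polyhedral, there is a constant field which has a primitive but no primitive with bounded values.*

*Proof* Choose distinct unit generators $c_i^*$ of extreme rays of $K^+$ which converge to a vector $c^*$ different from all of them. By Tietze's theorem, there is a function $\chi$ from the unit sphere to $[-1,1]$, continuous off $c^*$, with $\chi(c_i^*)=(-1)^i$. Fix a unit vector $\xi_0\in X$ and put
$$\Gamma=\operatorname{cl}\{(\chi(y^*)\xi_0,y^*)\mid y^*\in K^+,\ \|y^*\|=1\},$$
$$\operatorname{gph}P=\{(u,v)\mid\langle\xi,u\rangle\le\langle y^*,v\rangle\text{ for all }(\xi,y^*)\in\Gamma\}.$$
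Then $P$ is a $K$-process, and it has a primitive by Remark 4.2.

The convex cone generated by $\Gamma$ is closed, because $\Gamma$ is compact and $\langle y^*,k_0\rangle\ge2$ on $\Gamma$. By the bipolar theorem, $\xi$ is a linear minorant of $p_{y^*}$ exactly when $(\xi,y^*)$ belongs to this cone. For $y^*=c_i^*$, extremality and the continuity of $\chi$ at $c_i^*$ force $\xi=(-1)^i\xi_0$. By (2.6), every primitive $F$ therefore satisfies
$$s(F(x'),c_i^*)-s(F(x),c_i^*)=(-1)^i\langle\xi_0,x'-x\rangle,\qquad x,x'\in\Omega.$$
If $F$ had bounded values, the left-hand side would converge as $i\to\infty$. This is impossible when $\langle\xi_0,x'-x\rangle\ne0$. □

## 5 Continuous fields and cycles

A field defined on all of $\Omega$ is *continuous* if $x\mapsto d(v,P(x)(u))$ is continuous for all $u,v$. Such a field is locally bounded, since $d(0,P(x)(u))$ is sublinear in $u$. If $v\in P(x)(u)$ and $\varepsilon>0$, then (2.3) gives
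$$v+\varepsilon k_0\in P(x')(u)\quad\text{for all }x'\text{ near }x. \tag{5.1}$$

For $y^*\in\Sigma$, the function $p_{y^*}$ is jointly continuous. Indeed, it is Lipschitz in $u$, locally uniformly in $x$, and upper semicontinuous in $x$ by (5.1). It is lower semicontinuous in $x$ because the minimizers of $y^*$ on $P(x')(u)$ stay bounded as $x'\to x$ and cluster in $P(x)(u)$.

A *trajectory* from $x$ to $x'$ is a Lipschitz map $(\gamma,\zeta):[0,1]\to\Omega\times Y$ such that
$$\gamma(0)=x,\qquad\gamma(1)=x',\qquad\dot\zeta\in P(\gamma)(\dot\gamma)\ \text{ almost everywhere}.$$
Its *cost* is $\zeta(1)-\zeta(0)$. If $x'=x$, it is a *cycle at $x$*. Trajectories can be concatenated. Locally, a segment $[x,x']$ carries a trajectory of cost $L\|x-x'\|k_0$, so any two points are joined by a trajectory. For $y^*\in\Sigma$ put
$$c_{y^*}(x,x')=\inf\{\langle y^*,w\rangle\mid w\text{ is the cost of a trajectory from }x\text{ to }x'\}.$$
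Consider the condition
$$\text{the cost of every cycle belongs to }K. \tag{C}$$
Under (C), the function $c_{y^*}$ is finite and satisfies the assumptions of the last part of Lemma 2.2.

**Lemma 5.1** *Let $F$ be a primitive of a continuous field and let $E=\operatorname{cl}\operatorname{Epi}F$. If a trajectory from $x$ to $x'$ has cost $w$, then $E(x)+w\subset E(x')$.*

*Proof* First let $(\gamma,\zeta)$ be any Lipschitz curve with $\dot\zeta\in D^+E(\gamma)(\dot\gamma)$ almost everywhere. The function
$$t\mapsto e\big(E(\gamma(0))-\zeta(0),\,E(\gamma(t))-\zeta(t)\big)$$
is Lipschitz. By the triangle inequality, its derivative is nonpositive almost everywhere. Hence it vanishes, and the conclusion holds for this curve.

It remains to show that $P(x)(u)\subset D^+E(x)(u)$ for *every* $x$. Let $v\in P(x)(u)$ and $\varepsilon>0$. For small $t$ and almost every $z$ near $x$, the equality $\mathcal DF=P$ holds almost everywhere on $[z,z+tu]$. By (5.1) and the first part,
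$$E(z)+t(v+\varepsilon k_0)\subset E(z+tu).$$
Let $z\to x$. As $\varepsilon$ is arbitrary, $v\in D^+E(x)(u)$. □

**Proposition 5.2** *A continuous field has a primitive if and only if (C) holds and, for every $y^*\in\Sigma$,*
$$c_{y^*}(x,x+tu)=t\,p_{y^*}(x,u)+o(t)\quad(t\downarrow0)$$
*for almost every $x$ and all $u$.*

*Proof* Sufficiency follows from Lemma 2.2 and Theorem 4.1. If $F$ is a primitive, then Lemma 5.1 and (2.2) give (C), and Lemma 5.1 also gives $c_{y^*}\ge c^F_{y^*}$. The lower estimate then follows from (4.1), and the upper one from (5.1). □

For fields with pointed graphs, the criterion can be expressed by cycles alone. Let $\mathcal A$ be the set of points $x\in\Omega$ for which there are $r>0$ and a sequence of cycles at $x$, all leaving $D(x,r)$, whose costs tend to $0$. This definition is modeled on the Aubry set [8]. The use of least-cost functions as subsolutions is also classical; see [5, 8].

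**Theorem 5.3** *Let $P$ be a continuous field such that every cone $\operatorname{gph}P(x)$ is pointed. Then $P$ has a primitive if and only if (C) holds and $\mathcal A$ is Lebesgue null. In this case:*

(i) *there is a primitive $F$ with closed convex values, compact if $K$ is polyhedral, such that $\mathcal DF(x)=P(x)$ for every $x\notin\mathcal A$;*

(ii) *no primitive satisfies this equality at any point of $\mathcal A$.*

*In particular, $P$ is the derivative at every point of some $F\in\mathcal F$ if and only if (C) holds and $\mathcal A=\emptyset$.*

*Proof* Let $F$ be a primitive and $E=\operatorname{cl}\operatorname{Epi}F$. Condition (C) holds by Proposition 5.2. We prove (ii), which implies that $\mathcal A$ is null.

Let $x\in\mathcal A$, with corresponding cycles of costs $w_i\to0$, and fix a small $t>0$. Split the $i$-th cycle at a point $x_i$ with $\|x_i-x\|=t$, and let $v_i$ be the cost of its first part. By Lemma 5.1,
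$$E(x)+v_i\subset E(x_i),\qquad E(x_i)+w_i-v_i\subset E(x).$$
By (2.2) and (2.3), both $v_i+Ltk_0$ and $w_i-v_i+Ltk_0$ belong to $K$, where $L$ is a local Lipschitz constant. Hence $\|v_i\|\le C(t+\|w_i\|)$, with $C$ independent of $i$ and $t$. Passing to a subsequence, we obtain $x_t$ and $v_t$ with
$$\|x_t-x\|=t,\qquad\|v_t\|\le Ct,\qquad E(x_t)=E(x)+v_t.$$
Let $(u,v)$ be a cluster point of $t^{-1}(x_t-x,v_t)$ as $t\downarrow0$. Then $\|u\|=1$ and $v\in D^-E(x)(u)\cap D_+E(x)(u)$. If $\mathcal DF(x)=P(x)$, both $(u,v)$ and $-(u,v)$ belong to $\operatorname{gph}P(x)$, contrary to pointedness.

Conversely, assume (C) and that $\mathcal A$ is null. For $y^*\in Q$ put
$$N_{y^*}(x)=\{\xi\in X\mid\langle\xi,u\rangle\le p_{y^*}(x,u)\text{ for all }u\}.$$
This compact convex set has support function $p_{y^*}(x,\cdot)$. For $u\ne0$, let $v$ and $v'$ minimize $y^*$ on $P(x)(u)$ and $P(x)(-u)$, respectively. Pointedness gives $v+v'\in K\setminus\{0\}$, so $p_{y^*}(x,u)+p_{y^*}(x,-u)>0$. Hence $N_{y^*}(x)$ has nonempty interior.

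Fix $x\notin\mathcal A$ and $\xi\in\operatorname{int}N_{y^*}(x)$. We claim that, on some ball $V=B(x,r')$,
$$c_{y^*}(x',x'')\ge\langle\xi,x''-x'\rangle,\qquad x',x''\in V. \tag{5.2}$$
By continuity, $\xi\in N_{y^*}(z)$ for all $z$ in a ball $D(x,r)\subset\Omega$. Integration gives the required estimate for trajectories staying in this ball.

Since $x\notin\mathcal A$ and (C) holds, there is $\delta>0$ such that $\langle y^*,w\rangle\ge\delta$ for the cost $w$ of every cycle at $x$ leaving $D(x,r)$. A trajectory from $x'$ to $x''$ leaving $D(x,r)$ can be completed to such a cycle by two segments. Its cost $w$ therefore satisfies
$$\langle y^*,w\rangle\ge\delta-2L\|k_0\|r'\ge2\|\xi\|r'$$
if $r'$ is small, where $L$ is now a local bound for the field. This proves (5.2).

Define
$$g(z)=\inf_{x'\in V}\big(\langle\xi,x'\rangle+c_{y^*}(x',z)\big),\qquad z\in\Omega.$$
By (5.2) and the triangle inequality, $g(z)\ge\langle\xi,x\rangle-c_{y^*}(z,x)>-\infty$, and
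$$g=\langle\xi,\cdot\rangle\text{ on }V,\qquad g(z')-g(z)\le c_{y^*}(z,z')\text{ for }z,z'\in\Omega. \tag{5.3}$$

For each $y^*\in Q$ and $\xi\in\mathbb Q^n$, cover the set $\{x\notin\mathcal A\mid\xi\in\operatorname{int}N_{y^*}(x)\}$ by countably many such balls. The corresponding pairs $(y^*,g)$ form a system. We check the assumptions of Corollary 3.4 at an arbitrary $x\notin\mathcal A$.

If $v\in P(x)(u)$ and $\varepsilon>0$, then by (5.1) the segments $[x,x+tu]$ and $[x-tu,x]$ carry trajectories of cost $t(v+\varepsilon k_0)$ for small $t$. Together with (5.3), this gives (A).

If $v\notin P(x)(u)$, then by (2.4) there is $y^*\in Q$ with $\langle y^*,v\rangle<p_{y^*}(x,u)$. Choose a rational $\xi\in\operatorname{int}N_{y^*}(x)$ with $\langle\xi,u\rangle>\langle y^*,v\rangle$. The system contains a pair $(y^*,g)$ with $g=\langle\xi,\cdot\rangle$ near $x$, so (B) holds.

Lemma 3.1, Theorem 3.3 and Corollary 3.4 now give (i). □

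**Corollary 5.4** *Let $P$ be a field on $\Omega$ such that $x\mapsto P(x)(u)$ is Hausdorff continuous for every $u$. Suppose that, for some $\bar x\in\Omega$ and $\kappa>0$,*
$$P(\bar x)(u)+P(\bar x)(-u)\subset\kappa\|u\|k_0+K\quad\text{for all }u.$$
*Then, on some ball around $\bar x$, $P$ is at every point the derivative of a locally Lipschitz map with values in $\mathcal C$.*

*Proof* For $y^*\in\Sigma$, the set $N_{y^*}(\bar x)$ has width at least $2\kappa$ in every direction. By John's ellipsoid theorem it contains a ball $D(\xi_{y^*},\kappa/n)$. By (2.1), Hausdorff continuity and the uniform Lipschitz dependence on $u$, there is a ball $V$ around $\bar x$ such that
$$p_{y^*}(x,u)\ge\langle\xi_{y^*},u\rangle+\frac{\kappa}{2n}\|u\|\qquad(x\in V,\ u\in X,\ y^*\in\Sigma).$$
Thus the graphs are pointed on $V$. Moreover, the cost $w$ of a cycle in $V$ satisfies $\langle y^*,w\rangle\ge\frac{\kappa}{2n}\operatorname{length}(\gamma)$ for all $y^*\in\Sigma$. Apply Theorem 5.3 on $V$. □

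**Example 5.5** On $\mathbb R^2$ let
$$P(x)(u)=\big(\|u\|+x_1u_2-x_2u_1\big)k_0+K.$$
By Corollary 5.4, this field has a primitive near every point. It has a primitive on $B(0,r)$ exactly when $r\le1$. Indeed, for $r\le1$ the coefficient of $k_0$ is at least $(1-\|x\|)\|u\|$, so (C) holds and $\mathcal A=\emptyset$. For $1<a<r$, the clockwise circle of radius $a$ carries a cycle of cost $2\pi a(1-a)k_0\notin K$.

If the term $x_1u_2-x_2u_1$ is multiplied by $2/(1+\|x\|^2)$, then (C) holds on the whole plane and $\mathcal A$ is the unit circle. The modified field has a primitive, but the equality $\mathcal DF(x)=P(x)$ fails on this circle for every primitive $F$.

## 6 Consequences for $\ell$-minimality

Recall that $A\preceq_K^\ell B$ means $B\subset A+K$. The first-order conditions in [7, Propositions 4.2 and 4.3], applied to the epigraphical map, are expressed through $D^+$ and $D^-$. Despite Example 2.4, these conditions can be reproduced almost everywhere by a convex-valued problem, simultaneously for all constraint sets.

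**Proposition 6.1** *For every $F\in\mathcal F$ there is $G\in\mathcal F$ with closed convex values such that $\mathcal DG=\mathcal DF$ almost everywhere and*
$$F(x')\preceq_K^\ell F(x)\ \Longrightarrow\ G(x')\preceq_K^\ell G(x),\qquad x,x'\in\Omega.$$

*Proof* In the proof of Theorem 4.1, use the system obtained from the functions $c^F_{y^*}$ by Lemma 2.2, and let $G$ be the resulting subordinate primitive. If $F(x')\preceq_K^\ell F(x)$, then $c^F_{y^*}(x,x')\le0$ for all $y^*\in Q$. Hence $\rho(x,x',0)\le0$, and $G(x)\subset G(x')$. □

**Proposition 6.2** *Let $G:\Omega\rightrightarrows Y$ be $L$-Lipschitz, $L>0$, with nonempty compact convex values. Let $M\subset\Omega$ be compact and $\alpha>0$. There is $F\in\mathcal F$ with compact convex values such that*
$$G(x)\preceq_K^\ell F(x)\preceq_K^\ell G(x)+\alpha k_0\qquad(x\in M),$$
$$\mathcal DF(x)(u)=L\|u\|k_0+K\qquad(x\in\Omega,\ u\in X).$$
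*Every point of $\Omega$ is a local $\ell$-minimum for $F$.*

*Proof* Put $P(u)=L\|u\|k_0+K$. For $y^*\in Q$, take the pair $(y^*,s(G(\cdot),y^*))$ and all pairs $(y^*,\langle\xi,\cdot\rangle)$ with $\xi\in\mathbb Q^n$ and $\|\xi\|<L\langle y^*,k_0\rangle$. For this system, $\rho(x,x',v)\le0$ whenever $v\in P(x'-x)$, so (A) holds everywhere. The linear functions give (B) everywhere. The map $E_0=\operatorname{Epi}G$ is subordinate and boundedly generated. Theorem 3.3, Corollary 3.4 and Lemma 3.1(iv) provide $F$.

If $x_i\to x$, $x_i\ne x$ and $F(x_i)\preceq_K^\ell F(x)$, then $0\in D^-\operatorname{Epi}F(x)(u)=P(u)$ for some unit vector $u$. This is impossible, so $x$ is a local $\ell$-minimum. □

## 7 Concluding remarks

In the finite-dimensional Lipschitz setting, Theorem 4.1 describes all fields that occur almost everywhere as derivatives, and Theorem 5.3 settles the pointwise problem for continuous fields with pointed graphs. For continuous fields whose graphs contain lines, Proposition 5.2 gives only the almost everywhere answer, and we leave the pointwise problem open. Two further problems are to characterize the derivatives of maps with convex graph and to treat infinite-dimensional image spaces, where the compactness used in (4.1) is unavailable.
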